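# Optimal Dimension-Free Rates for Weakly Convex LogSumExp under Second-Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic first-order queries are needed to find an $\varepsilon$-stationary point of $F(\theta)=\log\mathbb E\,e^{L(X,\theta)}$ when the losses are weakly convex. We keep the moment assumptions under which Gladin et al. (2026) analyzed the Safe KL (SoftPlus) approximation for convex losses: the subgradients and the Gibbs weights have bounded second moments. Each query uses a fresh sample, and stationarity is measured by the Moreau envelope. As $\varepsilon\to0$, the dimension-free complexity is $\Theta(\varepsilon^{-8})$ on general convex sets, $\Theta(\varepsilon^{-6})$ if the domain is the whole space, and $\Theta(\varepsilon^{-5})$ if, in addition, every loss is smooth. The lower bounds hold for all randomized methods in this model. In the first two cases, SGD with Safe KL weights and a re-estimated normalizer is optimal. In the third, the optimal rate is attained by combining several Safe KL approximations and updating the more accurate ones less often.

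## 1. Introduction

KL-regularized distributionally robust optimization (DRO), entropic optimal transport and softmax models all lead to objectives built from the log-partition function

$$
F(\theta):=\log\int_{\mathcal X}e^{L(x,\theta)}\,d\mu(x),\qquad\theta\in\Theta\subseteq\mathbb R^d. \tag{1}
$$

A gradient of $F$ averages the loss gradients $g(x,\theta)$ with the Gibbs weights $w_\theta(x):=e^{L(x,\theta)-F(\theta)}$. These weights are unbounded. Gladin et al. (2026) cap them at $1/\rho$ by replacing the KL divergence in the dual of (1) with the *Safe KL divergence*. This gives the surrogate

$$
G_\rho(\theta,\alpha)=\alpha-1+\rho^{-1}\,\mathbb E\log\bigl(1+\rho e^{L(X,\theta)-\alpha}\bigr).
$$

For convex losses, their Theorem 2.9 bounds the error after $N$ steps of SGD by $O(\rho^{-1}N^{-1/2}+\rho)$. Its only moment assumptions are

$$
\mathbb E\|g(X,\theta)\|^2\le M^2,\qquad\mathbb E\,w_\theta(X)^2\le\varkappa\qquad\text{for all }\theta\in\Theta. \tag{2}
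$$

These conditions are weak: the product $w_\theta g$ may have infinite variance.

Two of the three applications in that work train neural networks, so the losses are not convex. This raises two questions. What do Safe KL weights achieve under (2) without convexity? Could another surrogate, or an unrelated method, do better? We answer both for weakly convex losses.

**Related works.** For convex losses, the rate $N^{-1/2}$ is known under stronger conditions. Wei et al. (2026) assume bounded losses. Iashchinskaia and Gladin (2026) assume bounded, Lipschitz and smooth losses. For Cox regression with bounded covariates, they also show that the SoftPlus approximation changes the gradient by $O(\varkappa\rho)$. Our Proposition 2.4 gives such a bound without bounded gradients.

For smooth Lipschitz nonconvex losses, Soma and Yoshida (2020) and Jin et al. (2021) study SoftPlus objectives as smoothed versions of CVaR. The latter obtain $O(\rho^{-3}\varepsilon^{-4})$ for stationarity of the surrogate. Qi et al. (2021) apply variance reduction to (1) itself, under bounded-variance assumptions on $e^L$ and its gradient that do not follow from (2).

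For an ordinary expected loss, $O(\varepsilon^{-4})$ queries suffice in the weakly convex case, with or without constraints (Davis and Drusvyatskiy, 2019). With bounded-variance gradients, $\Omega(\varepsilon^{-4})$ are needed even for smooth objectives (Arjevani et al., 2023). We know of no earlier matching bounds for (1) under (2) without convexity.

Our proofs use several existing ideas.

- The Moreau envelope argument is that of Davis and Drusvyatskiy (2019). The analysis of normalized steps follows Cutkosky and Mehta (2020).
- Telescoping over accuracy levels is multilevel Monte Carlo (Giles, 2008), which Levy et al. (2020) apply to batch sizes in DRO. Ishikawa (2023) reuses the finer levels across SGD steps to reduce parallel time.
- Hidden directions, flat regions and soft projections come from Carmon et al. (2020). Rare subpopulations appear in the DRO lower bounds of Duchi and Namkoong (2021) and Levy et al. (2020).
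- In zeroth-order optimization, Xia and Yuan (2026) and Zhang et al. (2026) multiply a number of stages by an estimation cost per stage, as we do.

**Contributions.** Let $\beta$ be the weak convexity (or smoothness) constant and let $\Delta$ bound the initial gap. Put $H:=\beta+\varkappa M^2$ and $\Delta_0:=\min\{\Delta,M^2/\beta\}$. For $\varkappa\ge2$, small $\varepsilon$ and one fresh sample per query, we prove the following dimension-free bounds, up to absolute constants.

| Class | Lower bound | Upper bound |
|---|---|---|
| $\mathcal C$: weakly convex losses, convex $\Theta$ | $\varkappa^2M^2\beta^3\Delta_0\,\varepsilon^{-8}$ | $\varkappa^2M^2\beta^3\Delta\,\varepsilon^{-8}$ |
| $\mathcal U$: weakly convex losses, $\Theta=\mathbb R^d$ | $\varkappa^2M^2\beta^2\Delta_0\,\varepsilon^{-6}$ | $\varkappa^2M^2\beta H\Delta\,\varepsilon^{-6}$ |
| $\mathcal S$: smooth losses, $\Theta=\mathbb R^d$ | $\varkappa^2M^2\beta^{3/2}\Delta\,\varepsilon^{-5}$ | $\varkappa^2M^2H^{3/2}\Delta\,\varepsilon^{-5}$ |

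1. On $\mathcal C$ and $\mathcal U$, SGD with Safe KL weights and one value of $\rho$ has the optimal exponent.
2. On the whole space, (2) forces an $O(\varkappa\rho)$ bound on the bias of the *gradient*. This accounts for the gap between the exponents 8 and 6, which has no counterpart for expected losses.
3. For smooth losses, that bias is also $O(\varkappa\rho)$-Lipschitz. A multilevel method based on this fact has the optimal exponent 5.
4. One family of examples gives all three lower bounds. They match the upper bounds in every parameter for $\mathcal C$ if $\beta\Delta\le M^2$, for $\mathcal S$ if $\varkappa M^2\le\beta$, and for $\mathcal U$ if both hold.

**Notation.** Norms are Euclidean, $\Pi_\Theta$ is the projection onto $\Theta$, and $\sigma_\rho(t):=e^t/(1+\rho e^t)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. "Small $\varepsilon$" means $\varepsilon\le\varepsilon_0(\beta,M,\varkappa,\Delta)$, with a threshold independent of $d$.

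## 2. SoftPlus Approximation beyond Convexity

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, let $\theta_1\in\Theta$, and let $L$ and $g$ be jointly measurable. Fix $\beta,M,\Delta>0$ and $\varkappa\ge2$. The results of this section are proved in Appendix A.

**Assumption 2.1.** The function $F$ is finite on $\Theta$, the bounds (2) hold, and $F(\theta_1)-\inf_\Theta F\le\Delta$. For all $x$ and all $\theta,\theta'\in\Theta$,

$$
L(x,\theta')\ge L(x,\theta)+\langle g(x,\theta),\theta'-\theta\rangle-\tfrac\beta2\|\theta'-\theta\|^2. \tag{3}
$$

Let $\mathcal C$ be the class of all such instances. Let $\mathcal U\subset\mathcal C$ consist of those with $\Theta=\mathbb R^d$. Let $\mathcal S\subset\mathcal U$ consist of those in which $g(x,\cdot)=\nabla L(x,\cdot)$ is $\beta$-Lipschitz for every $x$.

By Lemma 2.3 below, $F$ is continuous and $\beta$-weakly convex. We can therefore use the standard stationarity measure

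$$
S(\theta):=2\beta\|\theta-\hat\theta\|,\qquad\hat\theta:=\operatorname*{arg\,min}_{\theta'\in\Theta}\bigl\{F(\theta')+\beta\|\theta'-\theta\|^2\bigr\},
$$

which is the gradient norm of the Moreau envelope.

**Definition 2.2.** A *query* at $\theta\in\Theta$ returns $(L(X,\theta),g(X,\theta))$ for a fresh sample $X\sim\mu$. For a class $\mathcal K$, let $N_{\mathcal K}(\varepsilon)$ be the least $N$ with the following property. For every $d,\Theta,\theta_1$, some adaptive randomized method makes $N$ queries and returns $\bar\theta\in\Theta$ with $\mathbb E\,S(\bar\theta)\le\varepsilon$ on all instances of $\mathcal K$ with these $d,\Theta,\theta_1$. The method may know $\beta,M,\varkappa,\Delta$.

For $\rho\ge0$ define

$$
V_\rho(\theta):=\mathbb E\Bigl[\frac{w_\theta}{1+\rho w_\theta}\,g(X,\theta)\Bigr],\qquad V:=V_0.
$$

For $\rho>0$, this is the mean of the stochastic $\theta$-subgradient of $G_\rho$ at $\alpha=F(\theta)$. By Cauchy–Schwarz, $\|V_\rho\|\le\sqrt\varkappa M$.

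**Lemma 2.3.** *Let Assumption 2.1 hold and let $0\le\varkappa\rho\le1/2$. For each $\theta\in\Theta$ there is $Z\in[1-\varkappa\rho,1]$ such that, for all $\theta'\in\Theta$,*

$$
\langle V_\rho(\theta),\theta'-\theta\rangle\le Z\Bigl(F(\theta')-F(\theta)+\tfrac\beta2\|\theta'-\theta\|^2\Bigr)+\varkappa\rho. \tag{4}
$$

*In particular, $F$ is $\beta$-weakly convex and $\sqrt\varkappa M$-Lipschitz on $\Theta$.*

The error $\varkappa\rho$ in (4) is an error in function value, as in Proposition 2.4 of Gladin et al. (2026). On the whole space more is true. If heavily weighted samples had a large slope in a fixed direction, a short step in that direction would violate (2).

**Proposition 2.4.** *Let $\rho>0$.*

*(i) On the class $\mathcal U$, we have $\|V(\theta)-V_\rho(\theta)\|\le7\varkappa\rho\sqrt H$ for all $\theta$.*

*(ii) On the class $\mathcal S$, we have $V=\nabla F$. This map is $13H$-Lipschitz, and $V-V_\rho$ is $97\varkappa\rho H$-Lipschitz.*

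To estimate $V_\rho(\theta)$, make $2n$ queries at $\theta$ and set

$$
\alpha:=\log\Bigl(\frac1n\sum_{i=1}^ne^{L(X_i,\theta)}\Bigr),\qquad
\widehat V_{\rho,n}(\theta):=\frac1n\sum_{i=n+1}^{2n}\sigma_\rho\bigl(L(X_i,\theta)-\alpha\bigr)\,g(X_i,\theta).
$$

This is the minibatch Safe KL gradient, except that $\alpha$ is re-estimated instead of being updated by a gradient step.

**Lemma 2.5.** *Let Assumption 2.1 hold, and let $ne^{-n/(8\varkappa)}\le(\varkappa\rho)^2\le1$. Then, at every $\theta\in\Theta$,*

$$
\|\mathbb E\widehat V_{\rho,n}-V_\rho\|^2\le\frac{5\varkappa^2M^2}{n},\qquad
\mathbb E\|\widehat V_{\rho,n}-V_\rho\|^2\le\frac{6M^2}{\rho^2n}.
$$

### 2.1. The Case of Weakly Convex Losses

Consider the iteration

$$
\theta_{k+1}=\Pi_\Theta\bigl(\theta_k-\eta\widehat V_{\rho,n}(\theta_k)\bigr),\qquad
n=\Bigl\lceil\frac1{\varkappa\rho^2}\Bigr\rceil,\quad\eta=\frac{\varepsilon^2}{336\beta\varkappa M^2}. \tag{5}
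$$

Run it for $K=\lceil24\Delta/(\eta\varepsilon^2)\rceil$ steps, and draw $\bar\theta$ uniformly from $\theta_1,\dots,\theta_K$.

**Theorem 2.6.** *For small $\varepsilon$, this method gives $\mathbb E\,S(\bar\theta)^2\le\varepsilon^2$ in both of the following cases.*

*(i) On $\mathcal C$, with $\varkappa\rho=\varepsilon^2/(96\beta)$. It then uses at most $C\varkappa^2M^2\beta^3\Delta\,\varepsilon^{-8}$ queries.*

*(ii) On $\mathcal U$, with $\varkappa\rho=\varepsilon/(41\sqrt H)$. It then uses at most $C\varkappa^2M^2\beta H\Delta\,\varepsilon^{-6}$ queries.*

**Remark 2.7.** The proof of (ii) also covers constrained problems in which $F$ is finite and (2), (3) hold on the closed $H^{-1/2}$-neighborhood of $\Theta$. The exponent 8 thus arises only when these assumptions fail close to the feasible set.

### 2.2. The Case of Smooth Losses

For small $\rho$, the difference $V_\rho-V_{2\rho}$ is expensive to estimate. By Proposition 2.4(ii) it also changes slowly, so one estimate can serve for many steps.

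Let $J$ be the least integer with $7\cdot2^{-J}\sqrt H\le\varepsilon/8$. Set $\eta=\varepsilon/(26H)$ and $K=\lceil4\Delta/(\eta\varepsilon)\rceil$. For $j=0,\dots,J$, put

$$
\rho_j=\frac{2^{-j}}\varkappa,\qquad
\varepsilon_j=\frac{\varepsilon}{128}\,2^{-(J-j)/4},\qquad
n_j=\Bigl\lceil\frac{16M^2}{\rho_j^2\varepsilon_j^2}\Bigr\rceil,\qquad
k_j=\Bigl\lceil\frac{2^j\varepsilon_j}{300H\eta}\Bigr\rceil.
$$

The method stores vectors $\widehat U_0,\dots,\widehat U_J$. At step $k=1,\dots,K$ it does the following.

1. For every $j$ such that $k_j$ divides $k-1$, it recomputes
$$\widehat U_j=\widehat V_{\rho_j,n_j}(\theta_k)-\widehat V_{\rho_{j-1},n_j}(\theta_k),$$
omitting the second term when $j=0$.
2. It sets $\hat g_k=\sum_j\widehat U_j$ and $\theta_{k+1}=\theta_k-\eta\,\hat g_k/\|\hat g_k\|$, with $0/0=0$.

The output $\bar\theta$ is uniform on $\theta_1,\dots,\theta_K$.

**Theorem 2.8.** *On $\mathcal S$ and for small $\varepsilon$, this method gives $\mathbb E\|\nabla F(\bar\theta)\|\le\varepsilon$ and $\mathbb E\,S(\bar\theta)\le2\varepsilon$. It uses at most $C\varkappa^2M^2H^{3/2}\Delta\,\varepsilon^{-5}$ queries.*

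## 3. Lower Bounds

**Theorem 3.1.** *Let $\beta,M,\Delta>0$ and $\varkappa\ge2$. For small $\varepsilon$,*

$$
N_{\mathcal C}(\varepsilon)\ge c\,\frac{\varkappa^2M^2\beta^3\Delta_0}{\varepsilon^8},\qquad
N_{\mathcal U}(\varepsilon)\ge c\,\frac{\varkappa^2M^2\beta^2\Delta_0}{\varepsilon^6},\qquad
N_{\mathcal S}(\varepsilon)\ge c\,\frac{\varkappa^2M^2\beta^{3/2}\Delta}{\varepsilon^5}.
$$

*The first bound holds already for compact sets $\Theta$ that are products of Euclidean balls.*

The hard instances hide $T$ unit vectors. All losses share a noiseless part, which reveals a hidden vector only to a query that is already correlated with it. A rare subpopulation supplies noisy information about the vectors. It also exerts a force that rules out stationarity until all of them have been found. We give the construction here and the proofs in Appendix B.

### 3.1. The Shared Part

Fix integers $D\ge T\ge1$ and vectors $v_1,\dots,v_T\in\{\pm D^{-1/2}\}^D$. The variable is $z=(u,\zeta)$, where

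$$
u=(u_1,\dots,u_T)\in(\mathbb R^D)^T,\qquad\zeta=(t,y)\in\mathbb R^T\times\mathbb R^D.
$$

For $\mathcal C$, the domain is $\mathcal Z=\{z:\|u_i\|\le1\text{ for all }i,\ \|\zeta\|\le3\}$. For $\mathcal U$ and $\mathcal S$, it is the whole space.

On any Euclidean space, let $r(\cdot)=\sqrt{1+\|\cdot\|^2}$ and $P=\nabla r$. Then $\|P\|<1$. The Jacobian $P'=(I-PP^\top)/r$ has norm at most $1/r$ and is $C$-Lipschitz.

Fix a smooth nondecreasing function $\gamma$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Let $b(a)=(a-1/16)_+^2$ and $\psi(a)=(1-4a)_+^2$. With $e_i$ the standard basis of $\mathbb R^T$, define

$$
a_i=\langle v_i,P(u_i)\rangle,\qquad
\Gamma_i=\psi\Bigl(\gamma(a_i)^2+\sum_{j<i}(1-\gamma(a_j))^2\Bigr),\qquad
\Phi(u)=\sum_{i=1}^T\Gamma_i\cdot\bigl(e_i,P(u_i)\bigr).
$$

For a constant $\Lambda\ge1$, the shared part is

$$
B(z)=\sum_{i=1}^T\bigl(r(u_i)-\Lambda b(a_i)\bigr)+\Lambda\,r\bigl(\zeta-\Phi(u)\bigr). \tag{6}
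$$

The map $\Phi$ selects the first block that is not yet aligned with its hidden vector. The last term of (6) ties $\zeta$ to that block, so a force applied to $\zeta$ is passed on to it. As a result, only $\zeta$ has to be masked by noise, and the variance budget is not divided among the $T$ blocks.

The force comes from the Moreau envelope of a maximum of linear functions:

$$
m(\zeta)=\min_{\zeta'}\Bigl\{\max_i\langle h_i,\zeta'\rangle+20\|\zeta'-\zeta\|^2\Bigr\},\qquad h_i=(8e_i,-v_i).
$$

We regard functions of $\zeta$ also as functions of $z$.

**Lemma 3.2.** *There is a constant $C_\Lambda$, depending only on $\Lambda$, for which the following hold.*

*(i) The gradient $\nabla B$ is $C_\Lambda$-Lipschitz, $\|\nabla B\|^2\le C_\Lambda T$, and $B(0)-\inf B\le C_\Lambda T$. At each point at most one $\Gamma_i$ is nonzero, so $\|\Phi\|\le\sqrt2$.*

*(ii) The values $B(z)$ and $\nabla B(z)$ do not change if any of the $v_i$ with $a_i\le1/16$ are replaced by $0$.*

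*(iii) The function $m$ is convex and $9$-Lipschitz, $\nabla m$ is $40$-Lipschitz, and $|m(\zeta)|\le9\|\zeta\|+1$. If $\zeta$ is within $1/4$ of a point $(e_i,y_0)$ with $\|y_0\|\le1$, then $\nabla m(\zeta)=h_i$.*

**Lemma 3.3.** *For every $\lambda_1\ge1$ there is $\Lambda$, depending only on $\lambda_1$, with the following property. Let $z\in\mathcal Z$, and let $\nu$ lie in the normal cone to $\mathcal Z$ at $z$. Let $\lambda\in[0,\lambda_1]$, with $\lambda\ge1$ if $\|\zeta\|\le3$. If*

$$
\|\nabla B(z)+\lambda\nabla m(\zeta)+\nu\|\le1/16,
$$

*then $a_i>1/4$ for every $i$.*

### 3.2. The Rare Part

The gradient noise must come from smooth random functions whose values stay small, since otherwise (2) could fail. Given $\delta,\omega>0$, let $(R_k,\phi_k)$, $k=1,\dots,T+D$, be the polar coordinates of independent $\mathcal N(0,\frac{\omega^2}{T+D}I_2)$ vectors. Set

$$
W(\zeta)=\sum_{k=1}^{T+D}\frac{R_k^2}{\delta}\cos\Bigl(\frac{\delta\zeta_k}{R_k}+\phi_k\Bigr).
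$$

**Lemma 3.4.** *The gradient of $W$ is $\delta$-Lipschitz. For each $\zeta$, we have $\nabla W(\zeta)\sim\mathcal N(0,\frac{\omega^2}{T+D}I)$, and $W(\zeta)$ has a symmetric law that does not depend on $\zeta$. If $D$ is large enough in terms of $\delta$ and $\omega$, then $\mathbb Ee^{2W(\zeta)}\le2$ and $\mathbb EW(\zeta)^2\le1$.*

From now on, $D$ is this large. Let $s,\tau\in(0,1]$, $p\in(0,1/8]$ and $\ell>0$. For $\mathcal C$ take $\tau=1$ and $A=m$. For $\mathcal U$ and $\mathcal S$ take $A=\tanh(\tau m)$. In every case $|A|\le28$ and $\|\nabla A\|\le9\tau$ on $\mathcal Z$.

A sample $X=(\chi,\xi,W)$ has independent components, with $\chi\sim\mathrm{Bernoulli}(p)$ and $\xi\sim\mathcal N(0,1)$. Put $\Theta=\ell\mathcal Z$, $\theta_1=0$, $g=\nabla_\theta L$, and

$$
L(X,\ell z)=\delta B(z)+\chi\Bigl(\log\frac sp+A(\zeta)+W(\zeta)+\xi-\log\mathbb Ee^{W(0)+\xi}\Bigr). \tag{7}
$$

Then

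$$
F(\ell z)=\delta B(z)+\log\bigl(1-p+se^{A(\zeta)}\bigr). \tag{8}
$$

The rare samples have probability $p$ and Gibbs mass of order $s$. Condition (2) will allow $p$ to be as small as a constant times $s^2/\varkappa$.

**Lemma 3.5.** *Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Suppose that a method makes $N$ queries to (7) and, with probability at least $1/2$, returns a point with $a_i>1/16$ for all $i$. Then*

$$
\frac T2\Bigl(\frac D{512}-\log(N+1)\Bigr)\le Np\Bigl(\frac{81\tau^2D}{\omega^2}+C\Bigr)+\log2. \tag{9}
$$

With the parameters chosen in Appendix B, (9) yields $N\ge c\varkappa^2M^2T/(s^2\varepsilon^2)$. The pair $(T,s)$ has order $(\varepsilon^{-2},\varepsilon^2)$ for $\mathcal C$, $(\varepsilon^{-2},\varepsilon)$ for $\mathcal U$, and $(\varepsilon^{-1},\varepsilon)$ for $\mathcal S$. This gives the exponents 8, 6 and 5.

## 4. Conclusion

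Under the moment assumptions (2), with one fresh sample per query, the dimension-free complexity of weakly convex LogSumExp has exponent 8 on $\mathcal C$, 6 on $\mathcal U$ and 5 on $\mathcal S$. Each exceeds the exponent 4 for expected losses. Methods built from Safe KL weights attain all three, so no other approximation of the log-partition function can improve these exponents.

The results have limitations. The lower bounds use large dimension, and they do not cover methods that evaluate one sample at several points. The upper bounds use minibatches and known parameters, and they do not analyze joint single-sample SGD in $(\theta,\alpha)$. For smooth losses on general closed convex sets, our results place the exponent between 5 and 8 but do not determine it.

## A. Proofs for Section 2

**Proof of Lemma 2.3.** Write $w=w_\theta$, $w'=w_{\theta'}$, $q=w/(1+\rho w)$ and $Z=\mathbb Eq$. Since $0\le w-q\le\rho w^2$, we have $1-\varkappa\rho\le Z\le1$. Moreover,

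$$
L(x,\theta')-L(x,\theta)=F(\theta')-F(\theta)+\log\frac{w'}w,\qquad
q\log\frac{w'}w\le q\log\frac{w'}q\le w'-q.
$$

Multiplying (3) by $q$ therefore gives

$$
q\langle g,\theta'-\theta\rangle\le q\Bigl(F(\theta')-F(\theta)+\tfrac\beta2\|\theta'-\theta\|^2\Bigr)+w'-q.
$$

Taking expectations proves (4).

For $\rho=0$, (4) says that $F+\frac\beta2\|\cdot\|^2$ has a supporting affine function at every point of $\Theta$, so it is convex. It also gives

$$
F(\theta)-F(\theta')\le\sqrt\varkappa M\|\theta-\theta'\|+\tfrac\beta2\|\theta-\theta'\|^2.
$$

Subdividing the segment from $\theta$ to $\theta'$ removes the quadratic term. ∎

**Proof of Proposition 2.4.** Fix $\theta$ and a unit vector $u$, and put $t=H^{-1/2}$. Then $\beta t^2\le1$, and $F(\theta\pm tu)\le F(\theta)+1$ by Lemma 2.3. Hence (3) gives

$$
w_{\theta\pm tu}\ge e^{-3/2}\,w_\theta\,e^{\pm t\langle g,u\rangle}.
$$

Since $a^2\le e^{|a|}$, it follows that

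$$
w_\theta\langle g,u\rangle^2\le e^{3/2}H\,(w_{\theta+tu}+w_{\theta-tu}),\qquad
w_\theta^2\langle g,u\rangle^2\le e^3H\,(w_{\theta+tu}^2+w_{\theta-tu}^2).
$$

Taking expectations,

$$
\mathbb E\,w_\theta\langle g,u\rangle^2\le9H,\qquad\mathbb E\,w_\theta^2\langle g,u\rangle^2\le41\varkappa H. \tag{10}
$$

(i) We have $V-V_\rho=\mathbb E[f(w_\theta)g]$, where $f(w)=\rho w^2/(1+\rho w)$. By Cauchy–Schwarz and (10),

$$
|\langle V-V_\rho,u\rangle|\le\rho\,\mathbb E\,w_\theta^2|\langle g,u\rangle|\le\rho\sqrt{\varkappa\cdot41\varkappa H}\le7\varkappa\rho\sqrt H.
$$

(ii) Fix unit vectors $u,v$ and move along a line in direction $u$. For every $x$, the function $f(w_\theta)\langle g,v\rangle$ is locally Lipschitz along this line. We have $0\le f(w)\le\rho w^2$ and $0\le wf'(w)\le2\rho w^2$, and $F$ is $\sqrt H$-Lipschitz. So the derivative is almost everywhere bounded in absolute value by

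$$
\rho w_\theta^2\Bigl(2\bigl(|\langle g,u\rangle|+\sqrt H\bigr)|\langle g,v\rangle|+\beta\Bigr).
$$

By (10), this has expectation at most $(2(41+7)+1)\varkappa\rho H=97\varkappa\rho H$ at each point. Integrating along the line and applying Tonelli's theorem gives the Lipschitz bound for $V-V_\rho$.

The same argument with $f(w)=w$ gives the constant $(9+3+1)H$ for $V$. Finally, apply (4) with $\rho=0$ at both $\theta$ and $\theta'$. Together with continuity of $V$, this shows that $\nabla F=V$. ∎

**Proof of Lemma 2.5.** The number $\bar w=e^{\alpha-F(\theta)}$ is an average of $n$ independent copies of $w=w_\theta$, so $\mathbb E(\bar w-1)^2\le\varkappa/n$. Since $w\ge0$, we have $\mathbb Ee^{-\lambda w}\le e^{-\lambda+\lambda^2\varkappa/2}$ for $\lambda\ge0$. The Chernoff bound with $\lambda=1/(2\varkappa)$ gives $\mathbb P(\bar w<1/2)\le e^{-n/(8\varkappa)}$.

The estimator uses the weight $w/(\bar w+\rho w)\in[0,1/\rho]$. This differs from $w/(1+\rho w)$ by at most $1/\rho$ always, and by at most $2|\bar w-1|w$ when $\bar w\ge1/2$. With $\bar V=\mathbb E[\widehat V_{\rho,n}\mid\bar w]$, we obtain

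$$
\mathbb E\|\bar V-V_\rho\|^2\le\frac{4\varkappa^2M^2}n+\frac{M^2}{\rho^2}e^{-n/(8\varkappa)}\le\frac{5\varkappa^2M^2}n.
$$

Jensen's inequality gives the first claim. Conditional independence gives $\mathbb E\|\widehat V_{\rho,n}-\bar V\|^2\le M^2/(\rho^2n)$. The two errors are orthogonal in $L^2$ and $\varkappa\le1/\rho$, so the second claim follows. ∎

In both algorithms, every batch size grows at least like a positive power of $1/\varepsilon$, while $1/\rho$ grows at most polynomially. Hence Lemma 2.5 applies for small $\varepsilon$.

**Proof of Theorem 2.6.** By Lemma 2.5 and the choice of $n$,

$$
\|\mathbb E\widehat V_{\rho,n}-V_\rho\|\le3\varkappa\rho\sqrt H,\qquad\mathbb E\|\widehat V_{\rho,n}\|^2\le14\varkappa M^2.
$$

Let $d_\theta=\|\theta-\hat\theta\|$. The function minimized by $\hat\theta$ is $\beta$-strongly convex, so

$$
F(\theta)-F(\hat\theta)-\tfrac\beta2d_\theta^2\ge\beta d_\theta^2. \tag{11}
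$$

In case (i), (4) and (11) give

$$
\langle\mathbb E\widehat V_{\rho,n},\theta-\hat\theta\rangle\ge\tfrac\beta2d_\theta^2-\varkappa\rho-3\varkappa\rho\sqrt H\,d_\theta.
$$

In case (ii), use (4) with $\rho=0$ and Proposition 2.4(i) instead. This gives the lower bound $\beta d_\theta^2-10\varkappa\rho\sqrt H\,d_\theta$.

By Young's inequality, both bounds are at least $\frac\beta4d_\theta^2-E$. Here $E=\varkappa\rho+9(\varkappa\rho)^2H/\beta$ in case (i), and $E=34(\varkappa\rho)^2H/\beta$ in case (ii). For the stated $\rho$ and small $\varepsilon$, we have $16\beta E\le\varepsilon^2/3$.

Let $\Psi(\theta)=F(\hat\theta)+\beta d_\theta^2$. The projection is nonexpansive, so

$$
\Psi(\theta_{k+1})\le F(\hat\theta_k)+\beta\|\theta_k-\eta\widehat V_{\rho,n}(\theta_k)-\hat\theta_k\|^2.
$$

Expanding the square and taking expectations gives

$$
\mathbb E\Psi(\theta_{k+1})\le\mathbb E\Psi(\theta_k)-\frac\eta8\,\mathbb E\,S(\theta_k)^2+2\beta\eta E+14\beta\eta^2\varkappa M^2.
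$$

Since $\inf F\le\Psi\le F$, summation yields

$$
\mathbb E\,S(\bar\theta)^2\le\frac{8\Delta}{\eta K}+16\beta E+112\beta\eta\varkappa M^2\le\varepsilon^2.
$$

The number of queries is $2nK\le C\beta\Delta M^2/(\rho^2\varepsilon^4)$. Substituting $\rho$ finishes the proof. ∎

**Proof of Theorem 2.8.** Put $U_0=V_{\rho_0}$ and $U_j=V_{\rho_j}-V_{\rho_{j-1}}$ for $j\ge1$. By Proposition 2.4, $U_j$ is $300\cdot2^{-j}H$-Lipschitz, and $\|\nabla F-\sum_jU_j\|\le\varepsilon/8$.

When $\widehat U_j$ is recomputed, Lemma 2.5 bounds its conditional expected error by $\frac32\sqrt6\,M/(\rho_j\sqrt{n_j})\le\varepsilon_j$. While it is in use, the iterate moves by at most $(k_j-1)\eta$, so $U_j$ changes by at most $\varepsilon_j$. Since $\sum_j\varepsilon_j\le\varepsilon/16$,

$$
\mathbb E\|\hat g_k-\nabla F(\theta_k)\|\le\frac\varepsilon8+2\sum_j\varepsilon_j\le\frac\varepsilon4.
$$

For any vectors $a,\hat g$, we have $\langle a,\hat g/\|\hat g\|\rangle\ge\|a\|-2\|\hat g-a\|$. As $\nabla F$ is $13H$-Lipschitz,

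$$
F(\theta_{k+1})\le F(\theta_k)-\eta\|\nabla F(\theta_k)\|+2\eta\|\hat g_k-\nabla F(\theta_k)\|+\tfrac{13}2H\eta^2.
$$

Summation gives $\mathbb E\|\nabla F(\bar\theta)\|\le\Delta/(\eta K)+\varepsilon/2+\varepsilon/4\le\varepsilon$. Also, (4) and (11) imply $\beta d_\theta\le\|\nabla F(\theta)\|$, that is, $S\le2\|\nabla F\|$.

It remains to count queries. We have $2^J\le112\sqrt H/\varepsilon$, and so $2^j\varepsilon_j\le\sqrt H$. For small $\varepsilon$, level $j$ is therefore recomputed at most

$$
1+\frac K{k_j}\le\frac{CH\Delta}{2^j\varepsilon_j\varepsilon}
$$

times. Each recomputation costs at most $4n_j\le C\varkappa^2M^24^j/\varepsilon_j^2$ queries. The total is at most

$$
\frac{C\varkappa^2M^2H\Delta}\varepsilon\sum_{j=0}^J\frac{2^j}{\varepsilon_j^3}
\le\frac{C\varkappa^2M^2H\Delta\,2^J}{\varepsilon^4}\sum_{j=0}^J2^{-(J-j)/4}
\le\frac{C\varkappa^2M^2H^{3/2}\Delta}{\varepsilon^5}.\qquad∎
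$$

## B. Proofs for Section 3

**Proof of Lemma 3.2.** (i) Call a map *regular* if it and its Jacobian are Lipschitz with absolute constants. The map $u\mapsto(\gamma(a_i))_i$ acts block by block, so it is regular. The function $\psi(\|\cdot\|^2)$ is bounded and regular in every dimension. Hence each $\Gamma_i$, and each summand of $\Phi$, is bounded and regular.

For $i<k$, the inequality $\Gamma_i>0$ requires $\gamma(a_i)<1/2$, while $\Gamma_k>0$ requires $\gamma(a_i)>1/2$. So at most one $\Gamma_i$ is nonzero at any point. Where $\Gamma_i=0$, its gradient vanishes too. A comparison of $\Phi$ or its Jacobian at two points thus involves at most two summands, and $\Phi$ is regular.

The last term of (6) is therefore $\Lambda$ times a regular function. The remaining terms depend on separate blocks, and each has a gradient that is bounded and Lipschitz with constant $C\Lambda$. This gives both bounds on $\nabla B$. Finally, $B(0)\le T+2\Lambda$ and $B\ge-\Lambda T$.

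(ii) The vector $v_i$ enters only through $b(a_i)$ and $\gamma(a_i)$. The functions $b,b',\gamma,\gamma'$ all vanish on $(-\infty,1/16]$.

(iii) Let $m_0=\max_i\langle h_i,\cdot\rangle$, and note that $\|h_i\|=\sqrt{65}<9$. Standard properties of the Moreau envelope give convexity, both Lipschitz bounds, and $m_0-65/80\le m\le m_0$. They also show that $\nabla m(\zeta)=h_i$ whenever $i$ attains the maximum in $m_0(\zeta-h_i/40)$.

Under the hypothesis, $\zeta-h_i/40$ is within $1/2$ of $(e_i,y_0)$. For $j\ne i$, we have $\langle h_i-h_j,(e_i,y_0)\rangle\ge6$ and $\|h_i-h_j\|<12$. So $i$ attains the maximum. ∎

**Proof of Lemma 3.3.** Let $G=\nabla B+\lambda\nabla m+\nu$, and let $\pi=(\pi_t,\pi_y)=\Lambda P(\zeta-\Phi)$. We take $\Lambda\ge50\lambda_1$ and enlarge it once more below.

*Step 1: $\zeta$ is close to $\Phi$.* The $\zeta$-component of $G$ is

$$
G_\zeta=\pi+\lambda\nabla m+\nu_\zeta. \tag{12}
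$$

Suppose that $\nu_\zeta\ne0$. Then $\|\zeta\|=3$ and $\nu_\zeta$ is a positive multiple of $\zeta$. Since $\|\Phi\|\le\sqrt2$,

$$
\langle P(\zeta-\Phi),\zeta/3\rangle\ge\frac{3-\sqrt2}{\sqrt{1+(3+\sqrt2)^2}}>\frac13.
$$

Thus $\|G\|\ge\Lambda/3-9\lambda_1>1$, a contradiction.

So $\nu_\zeta=0$, and (12) gives $\|\pi\|\le10\lambda_1$. Hence $\|P(\zeta-\Phi)\|\le1/5$, which implies $\|\zeta-\Phi\|\le1/4$. In particular $\|\zeta\|\le3$, so $\lambda\ge1$.

*Step 2: the gradient in the first unaligned block.* Suppose the conclusion fails, and let $i$ be the first index with $a_i\le1/4$. Write $P_k=P(u_k)$ and $q=\|P_i\|^2$, so that $1/r(u_i)=\sqrt{1-q}$. Differentiating (6) gives

$$
G_{u_i}=(1+\nu_i)P_i-P'(u_i)\bigl(f_iv_i+\Gamma_i\pi_y\bigr),\qquad
f_i=\Lambda b'(a_i)+\sum_k\frac{\partial\Gamma_k}{\partial a_i}\langle\pi,(e_k,P_k)\rangle.
$$

The scalar $\nu_i\ge0$ comes from the normal cone. It vanishes unless $\|u_i\|=1$, in which case $q=1/2>a_i$.

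We test against $P_i-v_i$, whose norm is at most 2. Put $Q=1-a_i^2-a_i(1-q)$, so that $\langle P'(u_i)v_i,v_i-P_i\rangle=Q\sqrt{1-q}$. Then

$$
\frac18\ge\langle G_{u_i},P_i-v_i\rangle\ge q-\frac14+f_iQ\sqrt{1-q}+\Gamma_i\langle P'(u_i)\pi_y,v_i-P_i\rangle. \tag{13}
$$

*Step 3: the case $a_i\in[1/8,1/4]$.* Here $b'(a_i)\ge1/8$ and $Q\ge1/2$. At most one term of the sum in $f_i$ is nonzero, and its absolute value is at most $C\lambda_1$. Choose $\Lambda$ large enough that $f_i\ge2+40\lambda_1$.

The last term of (13) is at least $-20\lambda_1\sqrt{1-q}$. The right side of (13) is therefore at least $q-1/4+\sqrt{1-q}\ge3/4$, a contradiction.

*Step 4: the case $a_i<1/8$.* Now $\gamma(a_i)=\gamma'(a_i)=0$, and $\gamma(a_j)=1$ for $j<i$. Thus $f_i\ge0$, $\Gamma_i=1$ and $\Phi=(e_i,P_i)$. Step 1 and Lemma 3.2(iii) give $\nabla m(\zeta)=h_i$, so (12) yields $\pi_y=\lambda v_i+G_y$.

Since $a_i^2\le q$, we have $Q\ge(1-q)(1-a_i)\ge\frac34(1-q)$. Use $\lambda\ge1$ and $(1-q)^{3/2}\ge1-\frac32q$. The right side of (13) is then at least

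$$
q-\frac14+\frac34(1-q)^{3/2}-2\|G_y\|\ge\frac12-\frac q8-\frac18\ge\frac14,
$$

again a contradiction. ∎

**Proof of Lemma 3.4.** We discard the null event that some $R_k$ is zero. The Hessian of $W$ is diagonal, with entries in $[-\delta,\delta]$.

Given $R_k$, the angle $\delta\zeta_k/R_k+\phi_k$ is uniform modulo $2\pi$. So the $k$-th summand and its derivative have the joint law of $(R_k^2\cos\phi_k/\delta,\,-R_k\sin\phi_k)$. This proves the distributional claims.

The variable $R_k^2$ is exponential with mean $2\omega^2/(T+D)$. By symmetry, for large $D$,

$$
\mathbb Ee^{2W}\le\prod_k\mathbb E\cosh\frac{2R_k^2}\delta=\Bigl(1-\frac{16\omega^4}{\delta^2(T+D)^2}\Bigr)^{-(T+D)}.
$$

The right side tends to 1 as $D\to\infty$. Finally, $1+2\mathbb EW^2\le\mathbb E\cosh2W=\mathbb Ee^{2W}$. ∎

**Proof of Lemma 3.5.** We strengthen the oracle. At $\ell z$ it returns $B(z)$, $\nabla B(z)$ and $\chi$. When $\chi=1$, it also returns

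$$
Y=\bigl(A(\zeta)+W(\zeta)+\xi,\ \nabla A(\zeta)+\nabla W(\zeta)\bigr).
$$

The original answer can be computed from these data without knowing $v=(v_1,\dots,v_T)$.

Let $\mathbb P$ be the joint law of $v$, the method's random seed and all answers. Define $\mathbb Q$ in the same way, except that each $Y$ is replaced by an independent draw from $\mathcal N(0,1)\otimes\mathcal N(0,\frac{\omega^2}{T+D}I)$. Count the output as point number $N+1$. Let $\mathcal E$ be the event that, for each $i$, at least one of the $N+1$ points has $a_i>1/16$. By assumption, $\mathbb P(\mathcal E)\ge1/2$.

*The two laws are close.* Given $v$, the seed and the past, the laws of the next answer differ only when $\chi=1$. In that case the gradient part of $Y$ contributes

$$
\frac{(T+D)\|\nabla A\|^2}{2\omega^2}\le\frac{81\tau^2D}{\omega^2}
$$

to the KL divergence. Given the gradient part, the value part is a mixture of the laws $\mathcal N(A+W,1)$. By convexity of the divergence, it contributes on average at most $\mathbb E(A+W)^2/2\le C$. The chain rule gives

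$$
D_{KL}(\mathbb P,\mathbb Q)\le Np\bigl(81\tau^2D/\omega^2+C\bigr). \tag{14}
$$

*The event $\mathcal E$ is unlikely under $\mathbb Q$.* Condition on the seed and on all draws of $\chi$ and $Y$. Under $\mathbb Q$ these are independent of $v$.

Fix $(j_1,\dots,j_T)\in\{1,\dots,N+1\}^T$. Consider a simulated run in which the $j$-th answer is computed with $v_i$ replaced by $0$ whenever $j<j_i$. The $j$-th point of this run depends only on those $v_i$ with $j_i<j$.

For a fixed vector $y_0$ with $\|y_0\|\le1$, Hoeffding's inequality bounds the probability of $\langle v_i,y_0\rangle>1/16$ by $e^{-D/512}$. Reveal the $v_i$ in nondecreasing order of $j_i$. The probability that, for every $i$, simulated point number $j_i$ has $a_i>1/16$ is then at most $e^{-TD/512}$.

On $\mathcal E$, let $j_i$ be the first time at which $a_i>1/16$ in the real run. By Lemma 3.2(ii) and induction on time, the simulated run for this tuple coincides with the real one. A union bound over tuples gives

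$$
\mathbb Q(\mathcal E)\le(N+1)^Te^{-TD/512}. \tag{15}
$$

The data-processing inequality gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le D_{KL}(\mathbb P,\mathbb Q)+\log2$. Together with (14) and (15), this is (9). ∎

**Proof of Theorem 3.1.**

*Step 1: parameters.* The gradient in $z$ of the logarithm in (8) is $\nabla m$ multiplied by

$$
\frac{se^A}{1-p+se^A}\cdot\frac{dA}{dm}.
$$

Here $dA/dm$ equals $1=\tau$ for $\mathcal C$, and $\tau/\cosh^2(\tau m)$ otherwise. Recall that $|A|\le28$ on $\mathcal Z$, and that $|m|\le28$ when $\|\zeta\|\le3$. Hence there are absolute constants $c_1>0$ and $\lambda_1\ge1$ such that this factor equals $c_1s\tau\lambda$, where $\lambda=\lambda(\zeta)\in[0,\lambda_1]$ on $\mathcal Z$ and $\lambda\ge1$ when $\|\zeta\|\le3$.

Fix $\Lambda$ by Lemma 3.3. Then $\Lambda$ and $C_\Lambda$ are absolute constants. For a large absolute constant $C_2\ge8$ and a small one $c_2>0$, put $\delta=64\varepsilon\ell$, with $\ell$ and $\tau$ as follows.

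| Class | $\ell$ | $\tau$ |
|---|---|---|
| $\mathcal C$ | $C_2\varepsilon/\beta$ | $1$ |
| $\mathcal U$ | $C_2\varepsilon/\beta$ | $\sqrt\delta$ |
| $\mathcal S$ | $C_2/\sqrt\beta$ | $1$ |

Then set

$$
s=\frac\delta{c_1\tau},\qquad p=\frac{8e^{58}s^2}\varkappa,\qquad\omega^2=\frac{M^2\ell^2}{9p},\qquad
T=\Bigl\lfloor c_2\min\Bigl\{\frac\Delta\delta,\frac{M^2}{\varepsilon^2}\Bigr\}\Bigr\rfloor.
$$

None of these depends on $D$. For small $\varepsilon$, we have $\delta,s,\tau\le1$, $p\le1/8$ and $T\ge1$. By construction,

$$
\nabla F(\ell z)=64\varepsilon\bigl(\nabla B(z)+\lambda\nabla m(\zeta)\bigr). \tag{16}
$$

*Step 2: the instances belong to the classes.*

For the weights, use Lemma 3.4, $\mathbb Ee^{2\xi}=e^2$, $\mathbb Ee^{W+\xi}\ge1$ and $\varkappa\ge2$:

$$
\mathbb E\,w_\theta^2\le\frac{1+2e^{58}s^2/p}{(1-p)^2}=\frac{1+\varkappa/4}{(1-p)^2}\le\varkappa.
$$

For the gradients, note that $p\tau^2\le C\delta^2$. If $c_2$ and $\varepsilon$ are small, then

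$$
\mathbb E\|g\|^2\le\frac3{\ell^2}\bigl(C\delta^2T+81p\tau^2+p\omega^2\bigr)\le C\varepsilon^2(T+1)+\frac{M^2}3\le M^2.
$$

For the initial gap, (8) gives $F(0)-\inf F\le C\delta T+Cs$. This is at most $\Delta$ if $c_2$ and $\varepsilon$ are small.

For the curvature, $\delta B+\chi W$ has a $C\delta$-Lipschitz gradient in $z$. It remains to account for $A$.

- For $\mathcal C$, the function $A=m$ is convex. So $L$ is weakly convex in $\theta$ with constant $C\delta/\ell^2\le C\beta/C_2$.
- For $\mathcal U$, the function $\tanh$ is increasing with $|\tanh''|\le1$, and $m$ is convex and $9$-Lipschitz. So $A$ is $81\tau^2$-weakly convex. Since $\tau^2=\delta$, the constant for $L$ is again at most $C\beta/C_2$.
- For $\mathcal S$, the gradient of $A$ is $C$-Lipschitz. So $\nabla_\theta L$ is Lipschitz with constant $C/\ell^2=C\beta/C_2^2$.

For large $C_2$, each of these constants is at most $\beta$.

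*Step 3: a stationary point is aligned with every hidden vector.* Suppose that $S(\ell z)\le2\varepsilon$, and let $\ell\hat z$ be the proximal point of $\ell z$. Its optimality condition gives a normal vector $\nu$ with $\|\nabla F(\ell\hat z)+\nu\|\le2\varepsilon$. By (16) and Lemma 3.3, every $a_i$ exceeds $1/4$ at $\hat z$.

For small $\varepsilon$, we also have $\|z-\hat z\|\le\varepsilon/(\beta\ell)\le1/8$. Each $a_i$ is $1$-Lipschitz, so every $a_i$ exceeds $1/16$ at $z$.

*Step 4: counting queries.* Let $N=N_{\mathcal K}(\varepsilon)$ for the class $\mathcal K$ under consideration. For every large $D$, some method with $N$ queries has $\mathbb E\,S(\bar\theta)\le\varepsilon$ for all $v$. By Markov's inequality and Step 3, it satisfies the hypothesis of Lemma 3.5. Divide (9) by $D$ and let $D\to\infty$. Using $s\tau=64\varepsilon\ell/c_1$, we get

$$
N\ge c\,\frac{T\omega^2}{p\tau^2}\ge c\,\frac{TM^2\ell^2\varkappa^2}{s^4\tau^2}\ge c\,\frac{\varkappa^2M^2\,T}{s^2\varepsilon^2}.
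$$

For small $\varepsilon$, the parameters satisfy:

- for $\mathcal C$: $T\ge c\beta\Delta_0/\varepsilon^2$ and $s\le C\varepsilon^2/\beta$;
- for $\mathcal U$: $T\ge c\beta\Delta_0/\varepsilon^2$ and $s\le C\varepsilon/\sqrt\beta$;
- for $\mathcal S$: $T\ge c\sqrt\beta\,\Delta/\varepsilon$ and $s\le C\varepsilon/\sqrt\beta$.

Substituting these gives the three bounds. ∎
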